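# Robust Sequential Search with Statistical Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

In search with i.i.d. offers in $[0,1]$, free recall and discounting, Schlag and Zapechelnyuk show that one can secure $1/4$ of the optimal payoff after every history. They also show that this is best possible as the outside option vanishes, and that learning does not help. Their criterion counts every history, however improbable. We ask what is gained if the guarantee may fail with probability $\varepsilon$. When first the outside option and then $\varepsilon$ tend to zero, the best ratio is
$$\frac14+\Big(\frac{\pi^2}{4}+o(1)\Big)\Big(\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\Big)^2,$$
uniformly in the discount factor $\delta$. A rule that counts recent record offers attains this expansion. Confidence bands around the empirical distribution gain nothing as the outside option vanishes. For a fixed outside option in $[1/6,\ \delta^2/(2-\delta))$, the gain is $\varepsilon^{\kappa+o(1)}$ with an explicit exponent $\kappa$.

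## 1 Introduction

This paper asks how much a searcher without a prior can gain from the offers she has seen. Think of a worker who receives one job offer per period, may return to any earlier offer, and discounts the future. Schlag and Zapechelnyuk (2016, 2021) look for a rule that gives her a fixed fraction of the optimal continuation payoff, under every distribution and after every history. The best fraction tends to $1/4$ as her outside option vanishes. It is $2/3$ if the outside option is $1/6$ of the highest possible offer and she is not too impatient. In both cases she can forget everything except her best offer.

The reason is that no history rules anything out. After a thousand worthless offers, the worker must still answer to an observer who believes that every second offer is excellent. A statistician would have dismissed this observer long before. Do the bounds $1/4$ and $2/3$ depend on such observers? Does learning become useful once they may be dismissed?

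We let the searcher use any method of inference that discards the true distribution with probability at most $\varepsilon$. Her guarantee must hold at every stage against all distributions that she has not discarded.

Consider first a vanishing outside option. The usual methods of inference, which retain all distributions near the empirical one, leave the ratio at $1/4$. Nevertheless, $1/4$ can be beaten for every $\varepsilon>0$. We construct a rule that becomes more willing to stop with each new record offer, and forgets its count after a long spell without records. Outside a single rare event, its guarantee holds under all priors at once.

Our main result is a matching impossibility theorem. As $\varepsilon\to0$, no rule and no method of inference can gain more than $(\pi^2/4+o(1))(\ln\ln(1/\varepsilon)/\ln(1/\varepsilon))^2$, and the record rule gains this much.

For a fixed outside option between $1/6$ and $\delta^2/(2-\delta)$, the gain is far smaller. It is a power of $\varepsilon$, and we find the exponent. With outside option $1/6$ and discount factor $0.9$, accepting a five percent chance of failure raises the ratio $2/3$ by less than $0.0003$.

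The closest work is Schlag and Zapechelnyuk (2021), the published version of their 2016 paper. It treats $\varepsilon=0$ and includes a recursive construction for small outside options. We build on two of their ideas: the rare and very large offer behind the bound $1/4$, and the pair of binary environments behind the bound $2/3$. We know of no earlier result for $\varepsilon>0$. Parakhonyak and Sobolev (2015) and Auster and Che (2026) study search under ex-post regret. Epstein and Schneider (2007) study decision makers who discard theories that fit the data poorly, and confidence sequences go back to Darling and Robbins (1967). Foster and Stuart (1954) use records to test for independent sampling. We take the use of Ramsey's theorem to reduce values to ranks from Moran, Snir and Manber (1985) and, for stopping problems, from Correa, Dütting, Fischer and Schewior (2019).

## 2 Model

### 2.1 Preliminaries

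An individual has a discount factor $\delta\in(0,1)$ and an outside option $a\in(0,\delta)$. We write $\beta=1-\delta$. Offers $x_1,x_2,\dots$ are independent draws from an unknown distribution $F$ on $[0,1]$, the *environment*. As in Schlag and Zapechelnyuk (2021), the supply of offers is unlimited.

After history $h_t=(x_1,\dots,x_t)$, the *search value* is $y_t=\max\{a,x_1,\dots,x_t\}$. Stopping at stage $t\ge0$ pays $\delta^ty_t$, and never stopping pays zero. A *search rule* is a measurable function $p$ that assigns a stopping probability to each history. Its continuation payoff at a history $h$ with search value $y$ satisfies
$$U(F,h)=p(h)y+(1-p(h))\,\delta\,\mathrm E_F\,U(F,hx),$$
where $hx$ is $h$ followed by the offer $x$. An individual who knows $F$ uses a cutoff $c$ (McCall 1970) and obtains
$$V(F,h)=\max\{y,c\},\qquad\text{where}\quad \beta c=\delta\,\mathrm E_F[x-c]_+ \tag{1}$$
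and $[u]_+=\max\{u,0\}$.

If the search lasts $\tau$ more stages, we call $\mathrm E\,\delta^\tau$ the *discounted stopping probability*. It equals $s$ when the individual stops at each stage with probability
$$q(s)=\frac{\beta s}{1-\delta s},$$
that is, with odds $\beta s/(1-s)$.

### 2.2 Performance criterion

Let $0\le\varepsilon<1$. A rule is *$(r,\varepsilon)$-robust* if, for every $F$,
$$\mathrm P_F\big(U(F,h_t)\ge rV(F,h_t)\text{ for all }t\ge0\big)\ge1-\varepsilon .$$
The probability is taken over the whole sequence of offers, regardless of when the rule stops.

Equivalently, there are sets $C(h)$ of environments with two properties. The rule has ratio at least $r$ at $h$ against all of $C(h)$. And with probability at least $1-\varepsilon$, the true environment belongs to $C(h_t)$ for all $t$. Such sets form a *confidence sequence*, and the individual may choose whichever one suits her.

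Let $R(a,\varepsilon)$ be the supremum of the $r$ for which an $(r,\varepsilon)$-robust rule exists. The case $\varepsilon=0$ is the guaranteed competitive ratio of Schlag and Zapechelnyuk. The function $R$ is nondecreasing in $\varepsilon$. It is also nondecreasing in $a$, because a rule for $a'<a$ can be applied to offers multiplied by $a'/a$. We define
$$R_0(\varepsilon)=\lim_{a\to0}R(a,\varepsilon).$$

A rule is *strongly $(r,\varepsilon)$-robust* if there is one set of exceptional histories that is entered with probability at most $\varepsilon$ under every $F$, and outside of which $U(F,h)\ge rV(F,h)$ for all $F$. At a non-exceptional history, this inequality can be averaged over any posterior. So every Bayesian agrees that the rule earns at least $r$ times her own optimal payoff.

## 3 Learning

### 3.1 Learning the distribution

We begin with two approaches that fail. The first lets the rule depend on the elapsed time. The second discards environments that are far from the empirical distribution.

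**Proposition 1.** *Fix $\delta$, $r>1/4$, $\varepsilon<1$ and positive numbers $\alpha_1,\alpha_2,\dots$. For all sufficiently small $a$:*

*(i) no rule that depends only on $(t,y_t)$ is $(r,\varepsilon)$-robust;*

*(ii) no rule satisfies $U(F,h_t)\ge rV(F,h_t)$ for all $t\ge1$, all $h_t$, and all $F$ within total variation distance $\alpha_t$ of the empirical distribution of $h_t$.*

Part (ii) covers confidence bands of any positive width around the empirical distribution function, such as those of Howard and Ramdas (2022).

The intuition is as follows. The data never exclude a very rare and very large offer. Let $s$ be the discounted stopping probability before such an offer arrives, and $s'$ the one after. The ratio is then about $(1-s)s'$. If this exceeds $1/4$, then $s'$ exceeds $s$ by a fixed amount. But the same concern returns after the large offer, and $s$ cannot rise forever. All proofs are in the Appendix.

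### 3.2 Counting records

This argument needs a long run of record offers, and such a run is unlikely under every distribution. The individual can therefore plan for only $k$ records. For $k\ge1$, let $\omega=\pi/(k+3)$ and
$$r_k=\frac1{4\cos^2\omega},\qquad s_j=\sqrt{r_k}\,\frac{\sin((j+1)\omega)}{\sin((j+2)\omega)}\quad(j=0,\dots,k).$$
The sine addition formula gives $1-s_j=\sqrt{r_k}\sin((j+3)\omega)/\sin((j+2)\omega)$. Together with $r_k>1/4$, this yields
$$(1-s_j)s_{j+1}=r_k,\qquad r_k=s_0<s_1<\dots<s_k=1. \tag{2}$$
This is the classical recursion for a constant chain sequence (Wall 1948). Note that $r_k=\frac14+\frac{\pi^2}{4k^2}+O(k^{-3})$.

Call the offer $x_t$ a *record* if $x_t>y_{t-1}$. Divide the stages $1,2,\dots$ into blocks of length $\ell=\lceil1/(\beta k^3)\rceil$, and let $w=k^4$. The *record rule* keeps a level $j$, initially $0$, and stops at each stage with probability $q(s_j)$. The level is updated just after the last offer of each block is seen:

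- if the block contains a record, $j$ becomes $\min\{j+1,k\}$;
- if none of the last $w$ blocks, this one included, contains a record, $j$ becomes $0$;
- otherwise $j$ is unchanged.

**Proposition 2.** *There are sequences $r_k'$ and $\varepsilon_k$, independent of $a$ and $\delta$, with*
$$r'_k=r_k-O(k^{-3}),\qquad \ln(1/\varepsilon_k)=(1+o(1))\,k\ln k,$$
*such that the record rule is strongly $(r'_k,\varepsilon_k)$-robust for all large $k$.*

It follows that $R_0(\varepsilon)>1/4$ for every $\varepsilon>0$. So by Proposition 1(i), stationary rules are strictly suboptimal whenever $\varepsilon>0$ and the outside option is small enough.

The exceptional histories are those whose level is close to $k$. There the rule gives up its guarantee against every environment, including the empirical distribution. This is how it escapes Proposition 1(ii): it uses the order of the offers, which the empirical distribution ignores.

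## 4 Optimal Performance

### 4.1 Worst-case environments

A general rule could use the values of the offers, and could fail on different histories in different environments. To handle both possibilities, we use uniform distributions on widely spaced values, chosen so that the rule responds almost only to ranks.

A *pattern* $\pi$ of length $t\ge1$ is a strict ranking of $t$ offers. It has $t+1$ extensions by one more offer, and these are equally likely under continuous i.i.d. sampling. For a function $f$ on patterns, let $f^\uparrow(\pi)$ be its value at the extension in which the new offer is the highest. Let $\bar f(\pi)$ be its average over the other $t$ extensions.

Given stopping probabilities $p$ on patterns, let $S$ and $W$ be the unique bounded solutions of
$$S=p+(1-p)\delta\bar S,\qquad W=(1-p)\Big(\beta S^\uparrow+\delta\,\frac{W^\uparrow+t\bar W}{t+1}\Big). \tag{3}$$
Both take values in $[0,1]$. Here $S$ is the discounted stopping probability when no further record arrives, and $W$ is the ratio earned against a rare and very large offer.

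**Lemma 1.** *Fix $\delta$, and suppose that $(r,\varepsilon)$-robust rules exist for arbitrarily small $a$. Then there are functions $p$ and $M$ from patterns to $[0,1]$ such that*
$$W\ge r(1-M),\qquad M=\frac{M^\uparrow+t\bar M}{t+1}, \tag{4}$$
*and the average of $M$ over the patterns of each length is at most $\varepsilon$.*

The martingale $M$ is the limiting probability, given the ranks, that the guarantee ever fails.

### 4.2 Vanishing outside option

We now show that the record rule is asymptotically optimal.

**Proposition 3.** *For every $\delta$ and every $k\ge1$,*
$$\varepsilon\le\tfrac18(28k+98)^{-(k+2)}\quad\text{implies}\quad R_0(\varepsilon)\le r_k .$$
*Moreover, as $\varepsilon\to0$, uniformly in $\delta$,*
$$R_0(\varepsilon)=\frac14+\Big(\frac{\pi^2}{4}+o(1)\Big)\Big(\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\Big)^2 .$$
*The same expansion holds if only strongly robust rules are allowed.*

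Intuitively, about $k$ records in quick succession defeat any ratio above $r_k$, and such a run has probability $k^{-(1+o(1))k}$. The difficulty is that an environment in which the run is plausible keeps producing records of its own. They affect each step of the argument by an amount of order $1/k$, while the quantity to be determined has order $1/k^2$. The proof absorbs their effect by using the guarantee at the intermediate stages as well.

The expansion is asymptotic, and our estimates are too coarse to locate $R_0$ at conventional confidence levels. The order of limits also matters, as the next result shows.

### 4.3 Fixed outside option

Let $1/6\le a<\delta^2/(2-\delta)$. In this range Schlag and Zapechelnyuk find that $R(a,0)$ equals
$$\rho=\frac12+\frac18\Big(a+\sqrt{a(a+8)}\Big).$$
Their rule stops with probability $q^*$ until an offer beats $a$. One of their two worst cases offers $1$ with probability $\sigma^*$ and $0$ otherwise. These quantities, and the exponent that we need, are
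$$q^*=q(\rho),\qquad \sigma^*=\frac{\beta(2\rho-1)}{\delta(1-\rho)}\in(0,1),\qquad \kappa=\frac{\ln(\delta(1-q^*))}{\ln(1-\sigma^*)} .$$

**Proposition 4.** *Fix $\delta$ and $a$ with $1/6\le a<\delta^2/(2-\delta)$. For every $\varepsilon\in(0,1)$,*
$$R(a,\varepsilon)\le\rho+(1-\rho)\varepsilon^\kappa .$$
*The exponent is exact: $R(a,\varepsilon)=\rho+\varepsilon^{\kappa+o(1)}$ as $\varepsilon\to0$.*

The worst case can be discarded only after $T$ worthless offers, where $(1-\sigma^*)^T\approx\varepsilon$. Whatever the individual gains after that date is discounted, and she has probably stopped already. The gain therefore has weight about $(\delta(1-q^*))^T\approx\varepsilon^\kappa$.

As $\delta\to1$, the exponent tends to $1/(2\rho-1)$. The table evaluates the bound for $a=1/6$, where $\rho=2/3$, and $\varepsilon=0.05$.

| $\delta$ | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|
| $\kappa$ | 2.44 | 2.71 | 2.94 | 2.99 |
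| Gain over $2/3$, at most | 0.00023 | 0.00010 | 0.000050 | 0.000043 |

## Appendix

We use three elementary facts.

First, if $F$ gives probability $\sigma$ to the value $z$, then (1) implies
$$c\ge\frac{\delta\sigma z}{\beta+\delta\sigma}. \tag{5}$$

Second, suppose that along every continuation of $h$ the stopping probabilities are at least those of some fixed sequence. Then $U(F,h)$ is at least $y$ times the discounted stopping probability of that sequence. We refer to this as *comparison*.

Third, suppose that $y<c$ and that $U(F,hx)\ge xg(x)$ for all $x\ge c$. Since $c=\delta\,\mathrm E\max\{x,c\}$, for any $r$ we have
$$U(F,h)-rc\ \ge\ p(h)(y-rc)+(1-p(h))\Big(\Lambda+\delta\,\mathrm E\big[(U(F,hx)-rc)\mathbf 1_{x<c}\big]\Big), \tag{6}$$
where $\Lambda=\delta\,\mathrm E[x(g(x)-r)\mathbf 1_{x\ge c}]$.

**Proof of Proposition 1.** Choose $\eta\in(0,1)$ with $r'=r/(1+\eta)-4\eta>1/4$. Choose integers $m>1/(r'-1/4)$, $N$ with $\delta^N\le\eta$, and $t_0\ge N/(\beta\eta)$. Let $t_1=t_0+mN$. Choose $\sigma\in(0,\beta\eta]$ with $(1-\sigma)^{t_1}>\varepsilon$ and $\sigma\le\alpha_t$ for all $t\le t_1$. Put $z_j=(\delta\sigma\eta)^{m-j}$ and let $a\le z_0$.

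Suppose that a rule as in (i) or (ii) exists. Let $\hat F_h$ be the empirical distribution of $h$, and let $s(h)$ be the discounted stopping probability at $h$ under $\hat F_h$. We construct histories $h^0,\dots,h^m$, where $h^j$ has search value $z_j$ and length in $[t_0,t_0+jN]$. In case (i), all offers in $h^j$ will equal $z_j$. Let $h^0$ consist of $t_0$ copies of $z_0$.

Given $h=h^j$, let $F$ offer $z=z_{j+1}$ with probability $\sigma$, and otherwise draw from $\hat F_h$. Then $U(F,h)\ge rV(F,h)$. In case (ii) this is assumed. In case (i) it holds because $h$ has probability greater than $\varepsilon$. By (5),
$$\frac{\beta U(F,h)}{\delta\sigma z}\ge\frac r{1+\eta}.$$

We now bound the left side from above. Stopping before $z$ arrives contributes at most $\beta z_j/(\delta\sigma z)\le\eta$. Arrivals of $z$ more than $N$ stages later contribute at most $\delta^N\le\eta$.

The remaining arrivals lead to finitely many histories $h'$. For each of them, $F$ and $\hat F_{h'}$ are within total variation distance $\sigma+N/t_0\le2\beta\eta$. By coupling the offers, the discounted stopping probability at $h'$ under $F$ is at most $s(h')+2\eta$. The total weight of these histories is at most
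$$\beta\sum_{i\ge0}\delta^i\,\mathrm P_{\hat F_h}(\text{no stop at $h$ or in the next $i$ stages})=1-s(h).$$
Hence some $h'$ satisfies $(1-s(h))s(h')\ge r'$.

In case (ii), let $h^{j+1}=h'$. In case (i), let $h^{j+1}$ be the history of the same length with all offers equal to $z$, which has the same value of $s$. Since $s(1-s)\le1/4$, we get $s(h^{j+1})-s(h^j)\ge r'-1/4$. After $m$ steps $s$ exceeds $1$, a contradiction. ∎

**Proof of Proposition 2.** Let $k\ge4$.

*Step 1. Runs of records are rare.* Consider any i.i.d. real sequence, and call a term a record if it exceeds all earlier terms. Given distinct indices $i_1,\dots,i_m$ are all records with probability at most $\prod_l1/i_l$. Indeed, with ties broken at random, the record events are independent and have probabilities $1/i$ (Rényi 1962).

An *$m$-run* is a set of $m$ record indices whose successive gaps are at most $w$. Let $2\le m\le k$. If a run starts at $i$, its other indices lie in $(i,i+k^5]$. So an $m$-run exists with probability at most
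$$\sum_{i\ge1}\frac1i\cdot\frac1{(m-1)!}\Big(\sum_{u=i+1}^{i+k^5}\frac1u\Big)^{m-1}\le\frac{2k^5(6\ln k)^{m-2}}{(m-1)!}=:\varphi(m).$$
Here one copy of the inner sum is bounded by $k^5/i$, and the others by $\ln(1+k^5)\le6\ln k$.

Let $k'=\lceil\sqrt k\,\rceil$, and call a history exceptional if its level is at least $k-k'$. The block maxima are i.i.d., and reaching an exceptional history requires a $(k-k')$-run among them. This has probability at most $\varepsilon_k:=\varphi(k-k')$.

To reach level $k$ from a non-exceptional history $h$, the level must rise at least $k'+1$ times with no reset in between. At least $k'$ of these rises come from blocks that lie entirely after $h$, and they form a $k'$-run among the maxima of such blocks. So under every $F$,
$$\mathrm P_F(\text{level $k$ is reached after }h)\le\varphi(k'). \tag{7}$$

*Step 2. Payoffs.* Put $\theta=(1-k^{-3})(1-e^{-k})$ and $r=\theta r_k$. Fix $F$ with cutoff $c$. By comparison, $U(F,h)\ge s_0y\ge ry$ at every history. This settles the case $y\ge c$.

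Now let $y<c$, and let the level be $j<k$. An offer $x\ge c$ at the next stage is a record. At most $\ell-1$ stages after it, the level becomes $j+1$. It then stays at least $j+1$ for $w\ell$ stages. By comparison,
$$U(F,hx)\ge x\,\delta^{\ell-1}(1-\delta^{w\ell})s_{j+1}\ge x\,\theta s_{j+1},$$
because $\beta(\ell-1)\le k^{-3}$ and $\beta w\ell\ge k$.

Apply (6) with $g=\theta s_{j+1}$. By (1), $\Lambda\ge\beta c\,\theta(s_{j+1}-r_k)$. With $p=q(s_j)$, equation (2) gives
$$p(y-rc)+(1-p)\Lambda\ \ge\ (1-p)\beta c\,\theta\Big(s_{j+1}-r_k-\frac{r_ks_j}{1-s_j}\Big)=0 .$$
So the shortfall $D(h)=[rc-U(F,h)]_+$ satisfies $D(h)\le\delta\,\mathrm E D(hx)$ whenever the level is below $k$. Also $D\le rc$ everywhere. Iterating until level $k$ is reached and using (7), we obtain $D(h)\le rc\,\varphi(k')$ at every non-exceptional history.

The ratio at such histories is therefore at least $r_k':=\theta r_k(1-\varphi(k'))$, for every $F$. Stirling's formula gives $\ln\varphi(m)=-m\ln m+O(m\ln\ln k+\ln k)$. Hence $\varphi(k')=o(k^{-3})$ and $\ln(1/\varepsilon_k)=(1+o(1))k\ln k$. ∎

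**Proof of Lemma 1.** We use the finite Ramsey theorem. Given $t$, $n$ and a number of colors, every coloring of the $t$-element subsets of a sufficiently large finite set is constant on the $t$-element subsets of some $n$-element set.

Fix $N\ge2$. Take a grid $\{N^{-2i}:0\le i\le L\}$, an outside option below the grid, and an $(r,\varepsilon)$-robust rule $p_N$. For each $t\le N$, color each $t$-element subset of the grid by the list of integers $\lfloor Np_N(h)\rfloor$, where $h$ runs over its $t!$ orderings, indexed by pattern. The number of colors is bounded independently of $L$ and $a$.

For large $L$, repeated use of Ramsey's theorem gives an $N$-element set $Z_N$ with the following property. On histories of distinct elements of $Z_N$, the rule $p_N$ is within $1/N$ of a function of the pattern alone. Pass to a subsequence along which these functions converge pointwise, and call the limit $p$.

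Let $F_N$ be uniform on $Z_N$ and let $z_N=\max Z_N$. Let $B_N$ be the event that the guarantee fails at some stage under $F_N$. For a pattern $\pi$ of length $t$, let $A_N(\pi)$ be the event that the first $t$ offers are distinct, are below $z_N$, and have pattern $\pi$. Then $\mathrm P(A_N(\pi))\to1/t!$. Along a further subsequence,
$$M(\pi)=\lim_N\mathrm P(B_N\mid A_N(\pi))$$
exists for every $\pi$. Up to an event of vanishing probability, $A_N(\pi)$ is the disjoint union of the corresponding events for its $t+1$ extensions. This gives the identity in (4). Since $\mathrm P(B_N)\le\varepsilon$, the averages of $M$ are at most $\varepsilon$.

Until $z_N$ is drawn, the search value is at most $N^{-2}z_N$. Therefore
$$\mathrm E[U(F_N,h_t)\mid A_N(\pi)]\le\frac{z_N}{N^2}+\frac{z_N}N\sum_{i,l\ge0}\delta^{i+1+l}e_N(i,l).$$
Here $e_N(i,l)$ is the probability that the rule, started at stage $t$, stops at stage $t+i+1+l$, given $A_N(\pi)$ and given that $z_N$ first appears at stage $t+i+1$.

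Fix $i$ and $l$. Under this conditioning, ties up to stage $t+i+1+l$ have vanishing probability. In the limit, the pattern evolves from $\pi$ by $i$ uniform extensions, then a record, and then $l$ uniform non-record extensions. This is the process obtained by iterating (3). By dominated convergence,
$$\beta\sum_{i,l\ge0}\delta^{i+l}e_N(i,l)\to W(\pi).$$

Outside $B_N$, inequality (5) gives $U(F_N,h_t)\ge r\delta z_N/(\beta N+\delta)$. Multiplying both bounds by $\beta N/(\delta z_N)$ and taking limits yields $W(\pi)\ge r(1-M(\pi))$. ∎

**Proof of Proposition 3.** Suppose that $R_0(\varepsilon)>r:=r_k$, and take $p$ and $M$ from Lemma 1. In particular, $r-W\le M$.

Let $m=k+2$. Set $b_0=2$, $b_j=s_{k+1-j}$ for $1\le j\le k+1$, and $b_m=0$. By (2),
$$b_{j+1}\ge1-r/b_j\quad\text{and}\quad 1/4<b_j\le2\qquad(0\le j<m).$$
We consider only patterns of length $t\ge t_0=\lceil2(m+1)/\beta\rceil$. Define
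$$D_j=W-b_j(1-S),\qquad K_j(t)=(14\beta t)^j .$$
We claim that
$$D_j\le K_j(t)M\qquad(j=0,\dots,m). \tag{8}$$

Since $1-S=(1-p)(\beta+\delta(1-\bar S))$, equations (3) give
$$D_j=(1-p)\Big(\beta(S^\uparrow-b_j)+\frac{\delta}{t+1}(W^\uparrow-\bar W)+\delta\bar D_j\Big). \tag{9}$$
For $j=0$, the first two terms in the bracket sum to at most $-\beta+1/(t+1)\le0$. So $\sup[D_0]_+\le\delta\sup[D_0]_+$. Hence $D_0\le0$, which gives (8).

Assume (8) for some $j<m$. From $S^\uparrow=1-(W^\uparrow-D_j^\uparrow)/b_j$ and $b_{j+1}\ge1-r/b_j$, we get
$$\begin{aligned}
&\beta(S^\uparrow-b_{j+1})+\frac\delta{t+1}(W^\uparrow-\bar W)\\
&\qquad\le\frac\beta{b_j}D_j^\uparrow+\Big(\frac\beta{b_j}-\frac\delta{t+1}\Big)(r-W^\uparrow)+\frac\delta{t+1}(r-\bar W)\\
&\qquad\le8\beta K_j(t+1)M^\uparrow+\frac{\bar M}{t+1}.
\end{aligned} \tag{10}$$
The last step uses $K_j\ge1$ and the fact that the coefficient of $r-W^\uparrow$ lies in $[0,4\beta]$.

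Write $K=K_{j+1}$. For $t\ge t_0$ we have $(1+1/t)^{j+2}\le e^{\beta/2}$. Also $\delta e^{\beta/2}\le e^{-\beta/2}\le1-\beta/3$ and $1/t\le\beta/8$. Consequently,
$$8\beta(t+1)K_j(t+1)=\tfrac47K(t+1)\le\tfrac47e^{1/2}K(t)\le K(t)$$
and
$$\frac1t+\delta\,\frac{t+1}tK(t+1)\le\frac1t+\Big(1-\frac\beta3\Big)K(t)\le K(t).$$
Let $X=D_{j+1}-K(t)M$. Substituting (10) and these two bounds into (9), and then using (4), gives
$$D_{j+1}\le(1-p)\Big(K(t)\,\frac{M^\uparrow+t\bar M}{t+1}+\delta\bar X\Big)\le K(t)M+\delta\sup[X]_+ .$$
Since $X\le1$, this forces $X\le0$. The claim (8) follows by induction.

Now $D_m=W$, so $r\le W+M\le(K_m(t_0)+1)M$ on patterns of length $t_0$. Averaging, and using $\beta t_0\le2k+7$, we obtain
$$\tfrac14<r\le2(28k+98)^{k+2}\,\varepsilon .$$
This proves the first assertion.

Let $L=\ln(1/\varepsilon)$. The first assertion applies with some $k=(1+o(1))L/\ln L$. Proposition 2 gives $\varepsilon_k\le\varepsilon$ for another $k$ of the same form. Neither choice depends on $\delta$. Both $r_k$ and $r'_k$ equal $\frac14+\frac{\pi^2}{4k^2}+O(k^{-3})$, so the expansion follows. The upper bound covers all robust rules, and the record rule is strongly robust, so the expansion holds for both notions. ∎

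**Proof of Proposition 4.** The definition of $\rho$ gives $(2\rho-1)^2=a\rho$ and $2/3\le\rho<1/(2-\delta)$. Let $F^*$ offer $1$ with probability $\sigma^*$ and $0$ otherwise. Its cutoff is $c^*=(2\rho-1)/\rho=\sqrt{a/\rho}$, and $\rho c^*>a$. Write $\nu=\delta(1-q^*)$.

*Step 1. The upper bound.* Consider an $(r,\varepsilon)$-robust rule with $r\ge\rho$. Let $T$ be the largest integer with $(1-\sigma^*)^T>\varepsilon$. For $0\le t\le T$, the guarantee must hold under $F^*$ after $t$ zeros.

Let $G_t$ be the probability of not stopping at stages $0,\dots,t$ when all offers are zero, and let $G_{-1}=1$. Put $\gamma=\delta(1-\sigma^*)$ and $H_t=\sum_{u\ge t}\gamma^{u-t}G_u$. Since $\delta\sigma^*=(1-\gamma)c^*$, for $t\le T$ we have
$$\rho c^*G_{t-1}\le\sum_{u\ge t}\gamma^{u-t}\big((G_{u-1}-G_u)a+\delta\sigma^*G_u\big)=aG_{t-1}+(1-\gamma)(c^*-a)H_t .$$
Equality holds for the rule that stops with probability $q^*$ at $a$ and surely at $1$, because $q^*(\rho c^*-a)=(1-q^*)\delta\sigma^*(1-\rho)$. So the inequality is equivalent to
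$$H_t\ge AG_{t-1},\qquad A=\frac{1-q^*}{1-\gamma(1-q^*)} .$$
Thus $H_0\ge A$, and $H_{t-1}=G_{t-1}+\gamma H_t\le H_t/(1-q^*)$ for $1\le t\le T$. Hence $H_t\ge A(1-q^*)^t$ for all $t\le T$.

In the environment that offers only zeros, the ratio at stage $0$ is
$$1-\beta\sum_{t\ge0}\delta^tG_t=1-\beta H_0-\beta\sigma^*\sum_{t\ge1}\delta^tH_t .$$
This equals $\rho$ if $H_t=A(1-q^*)^t$ for all $t$. Using $H_t\ge0$ for $t>T$, we conclude that
$$r-\rho\le\frac{\beta\sigma^*A\,\nu^{T+1}}{1-\nu}=\frac{(1-\rho)\,\sigma^*\,\nu^{T+1}}{1-\gamma(1-q^*)}\le(1-\rho)\varepsilon^\kappa .$$
The last step uses $\sigma^*\le1-\gamma$ and $\nu^{T+1}=(1-\sigma^*)^{\kappa(T+1)}\le\varepsilon^\kappa$.

*Step 2. A stationary building block.* From now on $r\ge\rho$ is sufficiently close to $\rho$. Define stopping odds and their discounted stopping probabilities by
$$o_r(y)=\frac{\beta(1-r)}{(\sqrt r-\sqrt y)^2},\qquad g_r(y)=\frac{o_r(y)}{\beta+o_r(y)}\qquad(a\le y<r).$$
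For $y\ge r$, set $o_r(y)=\infty$ and $g_r(y)=1$. Both functions are nondecreasing in $y$. Write $o=o_r(a)$. It decreases in $r$, and $g_\rho(a)=\rho$, so $\delta/(1+o)\ge\nu$.

We claim that for $a\le y<r$ and $y/r\le z\le1$,
$$g_r(z)-r\ge(1-r)\xi,\qquad\text{where}\quad\xi=\frac{\sqrt r-\sqrt{y/z}}{\sqrt r-\sqrt y}\in[0,1]. \tag{11}$$
This is clear for $z\ge r$. Since $\xi$ is nonincreasing in $y$, it remains to check the inequality for $y=a$ and $a\le z\le r$.

First let $r=\rho$, and write $u=\sqrt\rho$ and $v=\sqrt z$. Then $v\le u$ and $uv\ge2\rho-1$, so
$$g_\rho(z)-\rho=(1-2\rho+uv)\,\frac{1-uv}{1-2uv+v^2}\ge1-2\rho+uv .$$
Also $(1-\rho)\xi=\rho-(2\rho-1)/v$. The difference between the two sides of (11) is therefore at least
$$uv+\frac{2\rho-1}v-(3\rho-1)\ge2\sqrt{u(2\rho-1)}-(3\rho-1).$$
This is positive, because for $2/3\le u^2<1$,
$$4u(2u^2-1)-(3u^2-1)^2=(1-u)(9u^3+u^2-5u-1)>0 .$$
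By uniform continuity, (11) also holds for $r$ near $\rho$.

*Step 3. Only environments like $F^*$ are nearly binding.* Let $F$ have cutoff $c$, and define $\Lambda$ as in (6) with $g=g_r$. For $a\le y<rc$ and $c\le z\le1$, put $\Delta=\sqrt{rc/z}-\sqrt{y/c}$. Then
$$(r-y/c)(1-c/z)=(\sqrt r-\sqrt{y/z})^2-\Delta^2 .$$
Since $\xi(\sqrt r-\sqrt y)^2\le1$, it follows that
$$o_r(y)(r-y/c)(1-c/z)\le\beta(1-r)\,\xi\,(\xi-\Delta^2).$$
Let $\Gamma(y,c)=\max_{c\le z\le1}(\xi-\Delta^2)\in(0,1]$. Apply (11), multiply by $\delta z/\beta$, and integrate over $z\ge c$ using (1). This gives
$$o_r(y)(rc-y)\le\Gamma(y,c)\,\Lambda\le\Lambda . \tag{12}$$

Suppose that $\Gamma(a,c)$ is close to $1$. At the maximizing $z$, $\xi$ is then close to $1$ and $\Delta$ is close to $0$. So $z$ is close to $1$, and $c$ is close to $\sqrt{a/r}$, and hence to $c^*$. Moreover, (1) implies $\mathrm P(x\ge c)\ge\beta c/(\delta(1-c))$, and the right side equals $\sigma^*$ at $c=c^*$.

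Now fix $\sigma_1\in(0,\sigma^*)$. By (12) and the preceding paragraph, there is $\zeta>0$ such that, for all $r$ near $\rho$, every $F$ with $rc>a$ satisfies
$$\Lambda\ge(o+\zeta)(rc-a)\qquad\text{or}\qquad\mathrm P(x\ge c)\ge\sigma_1 . \tag{13}$$
We take $\zeta$ small enough that also $o+\zeta\le o_r(a/r)$ and $\zeta<\beta o$ for all such $r$.

*Step 4. The rule.* Define the strictly decreasing function
$$\psi(\sigma)=\frac{\delta(1-\sigma)\zeta}{1+o+\zeta-\delta(1-\sigma)}<o\qquad(0\le\sigma\le1).$$
Fix an integer $T$. If $y_t\ge a/r$, the rule stops with odds $o_r(y_t)$. Otherwise it stops with odds
$$\tilde o_t=\begin{cases}o,&t<T,\\ o-\psi(\sigma_1),&t=T,\\ o+\zeta,&t>T.\end{cases}$$

Let $S_t$ be the discounted stopping probability of the odds sequence $\tilde o_t,\tilde o_{t+1},\dots$, and put $e_t=(S_t-g_r(a))/(1-g_r(a))$. Then $(1+\tilde o_t)e_t=\tilde o_t-o+\delta e_{t+1}$. Therefore
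$$e_t=\frac{\psi(0)}\delta\ \ (t>T),\qquad e_T=\frac{\psi(0)-\psi(\sigma_1)}{1+\tilde o_T},\qquad e_t=\Big(\frac\delta{1+o}\Big)^{T-t}e_T\ \ (t<T).$$
So $S_t\ge g_r(a)+C_1\nu^T$ for all $t$. By smoothness, $g_r(a)\ge\rho-C_2(r-\rho)$. The constants $C_1,C_2>0$ do not depend on $T$ or on $r$ near $\rho$. Take $T$ large and set
$$r=\rho+\frac{C_1\nu^T}{1+C_2}. \tag{14}$$
Then $S_t\ge r$ for all $t$. The rule's odds at stage $t$ are always at least $\tilde o_t$. By comparison, $U\ge ry$ at every history, and $U\ge g_r(y)y$ when $y\ge a/r$.

*Step 5. The probability of failure.* Fix $F$. The guarantee holds whenever $y\ge c$. Let $d_t$ be the supremum of the shortfall $[rc-U(F,h_t)]_+$ over histories of length $t$.

If $rc\le a$, then (6) with $g=r$ gives $d_t\le\delta d_{t+1}$. So $d_t=0$ for all $t$.

Now let $rc>a$. Then $c>a/r$, so (6) applies with $g=g_r$, and $\Lambda\ge0$. At histories with $a/r\le y<c$, we have $p(y-rc)+(1-p)\Lambda\ge0$. This follows from (12) if $y<rc$, and is immediate otherwise. The histories with $y\ge a/r$ are closed under extension, so the same contraction shows that their shortfall is zero.

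For the remaining histories, (6) gives
$$(1+\tilde o_t)\,d_t\le\big[\tilde o_t(rc-a)-\Lambda+\delta\,\mathrm P(x<c)\,d_{t+1}\big]_+ . \tag{15}$$
In the first case of (13), this again forces $d_t=0$ for all $t$.

In the second case, use $\Lambda\ge o(rc-a)$ from (12). Taking the supremum of (15) over $t>T$ gives
$$\delta(1-\sigma_1)\sup_{t>T}d_t\le\psi(\sigma_1)(rc-a).$$
Then (15) yields $d_T=0$, and in turn $d_t=0$ for all $t\le T$. The guarantee can thus fail only if the first $T+1$ offers are all below $c$. This has probability at most $(1-\sigma_1)^{T+1}$.

Given a small $\varepsilon$, take the least $T$ with $(1-\sigma_1)^{T+1}\le\varepsilon$. By (14),
$$R(a,\varepsilon)-\rho\ \ge\ \frac{C_1}{1+C_2}\,\varepsilon^{\ln\nu/\ln(1-\sigma_1)} .$$
The exponent tends to $\kappa$ as $\sigma_1\uparrow\sigma^*$. Together with Step 1, this completes the proof. ∎
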